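# Sensitivity as a Guarantee of Simplicity for Markov, Finite-State, and Tree Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn, Jurafsky, and Futrell (2021) measure the complexity of a sequence classification task by its block sensitivity under the distribution of inputs, and prove that simple lexical classifiers have low sensitivity. We ask for which input distributions a converse holds, so that every low-sensitivity task is close to a sum of features that each read few tokens. For every Markov source, features reading $O(\log n)$ of the $n$ tokens suffice, and this is tight. For hidden Markov sources the converse fails: with 16 states, a task of block sensitivity 1 can require features reading $\sqrt n$ tokens. Our main result is that a fractional version of the measure restores the converse. Under any hidden Markov source with a fixed number of states, bounded fractional sensitivity implies that features reading polylogarithmically many tokens suffice. No mixing, stationarity, or observability is assumed. Such tasks are therefore agnostically learnable in quasi-polynomial time without knowledge of the source. For sources with latent tree structure, we show that neither measure gives this guarantee.

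## 1 Introduction

If a task has low sensitivity, must a simple model be able to solve it? Hahn et al. (2021) define block sensitivity by resampling disjoint parts of an input from the distribution of text and adding up the resulting variances of the label. They bound this quantity for classifiers that average local features, and find that it predicts the accuracy of simple models on 15 NLP tasks.

For independent tokens, low sensitivity implies approximation by a polynomial of low degree (O'Donnell, 2014). But block sensitivity was designed for dependent tokens, where there is a second way for it to be small. The context may reveal the label so redundantly that resampling a block rarely changes it, even though every way of recovering the label is complicated.

We show that whether this can happen depends on the kind of process generating the text. Table 1 summarizes the results for average block sensitivity $\widehat{bs}$ and for a variant $\widehat{fs}$ in which blocks may overlap fractionally.

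| Source of the text | $\widehat{bs}$ bounded | $\widehat{fs}$ bounded |
|---|---|---|
| Markov, fixed order, any vocabulary | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Finite-state, $q\ge16$ states | between $\sqrt n$ and $O(n^{1-c(q)})$ | at most $(\log n)^{C(q)}$ |
| Latent tree | at least $n^{1-\gamma}$, for any $\gamma>0$ | at least $n^{\Omega(1/\log\log n)}$ |

*Table 1: The largest degree needed to approximate a task of bounded sensitivity to fixed error. In the last row, the number of labels is independent of $n$.*

Section 2 gives definitions, and Section 3 treats Markov sources. Section 4 presents the results for finite-state sources. These rest on a masking scheme, built in Section 5, that turns every bounded function into one of approximately low degree. Section 6 treats trees, Section 7 discusses earlier work and consequences, and Section 8 concludes.

## 2 Sensitivity and Degree

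### 2.1 Formal Definitions

Let $\Sigma$ be a finite vocabulary and $n\ge2$. A **source** is a distribution $\Pi$ on $\Sigma^n$, and a **task** is a function $f:\Sigma^n\to[-1,1]$. Let $X\sim\Pi$, and write $X_{-P}$ for the tokens outside $P\subseteq[n]$. Hahn et al. (2021) define
$$s(f,x,P)=\operatorname{Var}(f(X)\mid X_{-P}=x_{-P}),\qquad bs(f,x)=\max_{P_1\dot\cup\cdots\dot\cup P_k=[n]}\ \sum_i s(f,x,P_i),$$
and $\widehat{bs}(f)=\mathbb E\,bs(f,X)$.

Put $\bar s(f,P)=\mathbb E\,s(f,X,P)$. This is the least mean squared error with which $f$ can be predicted when $P$ is masked. We define the **fractional sensitivity** as
$$\widehat{fs}(f)=\max\Big\{\sum_{P\neq\emptyset}w_P\,\bar s(f,P)\ :\ w\ge0,\ \sum_{P\ni i}w_P\le1\text{ for all }i\Big\}.$$
The blocks may now overlap, but their weights do not depend on the input. If $R$ is a random set with $\Pr[i\in R]\le\sigma$ for all $i$, then
$$\mathbb E\,\bar s(f,R)\le\sigma\,\widehat{fs}(f).\tag{1}$$
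Also, if $\bar s(f,P)\le B|P|/n$ for all $P$, then $\widehat{fs}(f)\le B$.

A function has **degree** at most $d$ if it is a sum of features that each depend on at most $d$ positions, not necessarily adjacent. We write $\deg_\varepsilon(f)$ for the least degree of a function $p$ with $\mathbb E(f(X)-p(X))^2\le\varepsilon$. Throughout, $0<\varepsilon<1$.

### 2.2 Independent Tokens

Under a product measure, let $\mathbb E_j$ average over coordinate $j$. The Efron–Stein components
$$F^S=\prod_{j\in S}(1-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,F$$
are orthogonal and sum to $F$ at every point, and $F^S$ depends only on the coordinates in $S$ (O'Donnell, 2014, Ch. 8). Consequently $\bar s(F,P)=\sum_{S\cap P\ne\emptyset}\|F^S\|_2^2$, and
$$\widehat{fs}(F)=\sum_i\bar s(F,\{i\})=\sum_S|S|\,\|F^S\|_2^2.\tag{2}$$
For independent tokens, fractional sensitivity is thus exactly the classical average sensitivity.

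## 3 Degree Bounds for Markov Sources

A source is **Markov of order $k$** if the law of each token, given the earlier ones, depends only on its position and the previous $k$ tokens.

**Proposition 1.** *Let $\Pi$ be Markov of order $k$, and let $B=\min(\widehat{bs}(f),\widehat{fs}(f))$. Then*
$$\deg_\varepsilon(f)\le 3kB\lceil\log_2(n+1)\rceil/\varepsilon.$$

*Proof.* Grouping tokens in runs of $k$ reduces the claim to $k=1$. Arrange the positions in a binary search tree with $\ell=\lceil\log_2(n+1)\rceil$ levels. The subtree of $i$ is an interval $J_i$, whose (at most two) neighboring positions are ancestors of $i$.

Let $U_i$ be a table containing, for each possible value of the neighboring tokens, an independent sample from the conditional law of $X_i$. Entries for values of probability zero are arbitrary, and different tables are independent. By the Markov property, looking up the tokens from the root downwards produces $X\sim\Pi$. Write $F(U)=f(X)$.

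The tokens outside $J_i$ do not depend on $U_i$, so $\mathbb E\operatorname{Var}(F\mid U_{-i})\le\bar s(f,J_i)$. The intervals on one level are disjoint, so these quantities sum to at most $\ell B$. By (2), the truncation $F^{\le d}=\sum_{|S|\le d}F^S$ with $d=\lfloor\ell B/\varepsilon\rfloor$ has squared error at most $\varepsilon$.

Conditioning on $X=x$ fixes one entry in each table. The tables stay independent, and the law of each depends on at most three tokens of $x$. Hence $\mathbb E[F^{\le d}\mid X]$ has degree at most $3d$. By Jensen's inequality, its squared distance from $f$ is at most $\varepsilon$. ∎

The proof uses only contiguous blocks. Its logarithmic factor cannot be removed.

**Proposition 2.** *Let $\ell\ge2$ and $1\le B\le2^\ell$ be powers of two, and let $n=B\ell2^{\ell-1}$. There are a first-order Markov source with $2^\ell$ symbols and a task with $\widehat{bs}(f),\widehat{fs}(f)\le3B$ and $\deg_{0.4}(f)\ge B\ell\ge\frac13B\log_2n$.*

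*Proof.* Give each dyadic interval of length $2^j$, for $0\le j<\ell$, an independent uniform sign. Token $i$ lists the signs of the $\ell$ intervals containing $i$. This is a Markov source.

Put $D=B\ell$. A *window of scale $j$* is a dyadic interval $w$ of length $D2^j$, and $\chi_w$ is the product of the signs of its $D$ subintervals of length $2^j$. Define
$$G=\sum_wa_w\chi_w,\qquad a_w=\sqrt{|w|/(n\ell)},\qquad f=\sin G.$$
The $\chi_w$ are independent uniform signs, $\sum a_w^2=1$, and $2a_w<\pi/2$. Therefore $\mathbb Ef=0$ and
$$\mathbb Ef^2=\tfrac12\Big(1-\prod_w\cos2a_w\Big)\ge\tfrac12(1-e^{-2})>0.4.$$
Any $D-1$ tokens miss a factor of every $\chi_w$, so they are independent of $f$. This gives the degree bound.

Given $X_{-P}$, the free signs are those of intervals contained in $P$. Let $J$ be a maximal dyadic interval in $P$. It frees signs only at scales with $2^j\le|J|$, and at scale $j$ it meets windows of total length $\max(|J|,D2^j)$. These lengths sum to at most $(\ell+2D)|J|$. Since sine is 1-Lipschitz,
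$$s(f,x,P)\le s(G,x,P)\le(1+2D/\ell)|P|/n\le3B|P|/n.$$
Both sensitivity bounds follow. ∎

## 4 Sensitivity and Degree for Finite-State Sources

A **$q$-state source** has hidden states $Z_0,\dots,Z_n\in[q]$. The pair $(X_i,Z_i)$ is drawn from a law that depends only on $i$ and $Z_{i-1}$. These laws are arbitrary, and we take $q\ge2$.

### 4.1 Disjoint Blocks Do Not Suffice

**Proposition 3.** *For $n=m^2$, there are a 16-state source with four symbols and a balanced $\pm1$-valued task such that $bs(f,x)\le1$ for every possible input, while $f(X)$ is independent of any $m-1$ tokens. In particular, $\deg_\varepsilon(f)\ge\sqrt n$.*

*Proof.* Choose bits $z$, $a_i$, and $b_{ij}$, for $i,j\in[m]$, uniformly subject to
$$\sum_i a_i=z\qquad\text{and}\qquad\sum_jb_{ij}=z\ \text{ for every }i\pmod 2.$$
The text is the grid of tokens $(a_i,b_{ij})$, read row by row, and $f=(-1)^z$. The source needs to remember four bits: $z$, the current $a_i$, and the two running sums.

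If $s(f,x,P)>0$, then $P$ contains a whole row, since otherwise the $a_i$ reveal $z$. It also meets every row, since otherwise the $b_{ij}$ reveal $z$. Any two such sets intersect, so $bs(f,x)\le1$.

A set of $m-1$ positions misses some row $i$ entirely and misses a position in every row. Flip $a_i$ and one unseen $b$-bit in each row. This preserves the distribution and the observed tokens, and it flips $z$. ∎

Fractional sensitivity detects the difficulty of this task. Giving weight $1/2$ to each of the $m$ sets "row $i$ together with column $i$" shows that $\widehat{fs}(f)\ge m/2$.

### 4.2 Overlapping Blocks Suffice

The main technical step is the following statement, which we prove in Section 5.

**Proposition 4.** *For every $q$-state source and every $\sigma\in(0,1]$, there is a random set $R\subseteq[n]$, with $\Pr[i\in R]\le\sigma$ for all $i$, that has the following property. For any functions $\phi_P:\Sigma^n\to[-1,1]$ such that $\phi_P$ ignores the positions in $P$,*
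$$\deg_\varepsilon\big(\mathbb E_R\,\phi_R\big)\le\Big(\frac{q\log_2n}{\sigma\varepsilon}\Big)^{O(q^6)}.$$

Masking tokens independently would not work. The parity of $\sqrt n$ random bits, each repeated $\sqrt n$ times in a row, survives such masking and has degree $\sqrt n$.

**Theorem 5.** *Under any $q$-state source, every task with $\widehat{fs}(f)\le B$, where $B\ge1$, satisfies*
$$\deg_\varepsilon(f)\le\Big(\frac{qB\log_2n}{\varepsilon}\Big)^{O(q^6)}.$$
*The implied constant is absolute. In particular, the bound does not depend on the vocabulary.*

*Proof.* Apply Proposition 4 with $\sigma=\varepsilon/(4B)$, error $\varepsilon/4$, and $\phi_P=\mathbb E[f\mid X_{-P}]$. By Jensen's inequality and (1),
$$\|f-\mathbb E_R\phi_R\|_2^2\le\mathbb E\,\bar s(f,R)\le\varepsilon/4.$$
The triangle inequality completes the proof. ∎

The same mask gives a weaker guarantee for the original measure.

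**Corollary 6.** *Fix $q$, $B$, and $\varepsilon$. Under any $q$-state source, $\widehat{bs}(f)\le B$ implies $\deg_\varepsilon(f)=O(n^{1-c/q^6})$, where $c>0$ is absolute.*

*Proof.* Read the input in rounds. In each round, look for a set $P$ of at most $\sigma n/\varepsilon$ unread positions with $\bar s(f,P)>\varepsilon$ conditionally on the tokens already read. Read such a set if one exists, and otherwise stop. The sets read are disjoint, so $\varepsilon\,\mathbb E[\text{number of sets read}]\le B$. With probability at least $1-\varepsilon$, at most $B/\varepsilon^2$ sets are read.

On stopping, the conditional source still has $q$ states, and masking an already read position has no effect under it. Its mask $R$ from Proposition 4 has size at most $\sigma n/\varepsilon$ with probability at least $1-\varepsilon$. Hence $\mathbb E\,\bar s(f,R)\le2\varepsilon$, and the proof of Theorem 5 gives a conditional approximation with squared error $O(\varepsilon)$.

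Multiply this approximation by the indicator of the tokens read, and sum over the outcomes with at most $B/\varepsilon^2$ sets. The result has squared error $O(\varepsilon)$ and degree at most
$$B\sigma n/\varepsilon^3+\big(q\log_2n/(\sigma\varepsilon)\big)^{O(q^6)}.$$
Take $\sigma=n^{-c/q^6}$ with $c$ small, and rescale $\varepsilon$. ∎

## 5 Constructing the Mask

We first show that independent masking works when the hidden state rarely changes and each pair of states is either hard or easy to tell apart (Section 5.1). We then show that masking suitable gaps leaves only rare changes of state (Section 5.2). Finally, we nest these two operations to a depth that depends only on $q$ (Section 5.3).

Fix $0<\delta\le1/(2q^2)$, and put $L=q\delta^{-1}\log_2n$ and $\lambda=400$. All implied constants in this section are absolute.

### 5.1 Sequences That Switch Rarely

Let $Y=(Y_1,\dots,Y_N)$, with $N\le n$, be a sequence of finite-valued random variables. Suppose entry $j$ comes with *reference laws* $\mu_{j,a}$, indexed by states $a\in[r]$, where $r\le q$.

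A *pattern* $\theta$ consists of a set $D_\theta$ of exceptional indices, a state $a_j$ for each other index, and a product probability measure $\Pi_\theta$. Adjacent non-exceptional indices must have the same state. The $j$th factor of $\Pi_\theta$ is $\mu_{j,a_j}$ for $j\notin D_\theta$ and is arbitrary otherwise. We say that $Y$ **switches rarely** if there are finitely many patterns and weights $w_\theta\ge0$ with
$$\operatorname{law}(Y)\le\sum_\theta w_\theta\Pi_\theta\ \text{ pointwise},\qquad\sum_\theta w_\theta\lambda^{|D_\theta|}\le e^{4\lambda q^2}.\tag{3}$$
This property is preserved when consecutive entries are grouped: call a group exceptional if one of its members is. It is also preserved when the entries pass through independent random channels. In both cases the reference laws undergo the same operation.

Let $H(\mu,\nu)=1-\sum_y\sqrt{\mu(y)\nu(y)}$ be the squared Hellinger distance. The reference laws are **separated** if every pair of states $a,b$ is either

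- *close*, meaning $\sum_jH(\mu_{j,a},\mu_{j,b})\le1$, or
- *far*, meaning $H(\mu_{j,a},\mu_{j,b})\ge1-1/n$ for every $j$.

Let $T\phi(y)$ be the expectation of $\phi$ after each entry of $y$ is independently replaced by a blank with probability $\delta$.

**Lemma 7.** *Suppose $Y$ switches rarely with separated reference laws. Let $|\phi|\le1$ and $K\ge1$. For some $k\le L^{O(1)}K$, there are functions $p_i$, each depending on at most $k$ entries, such that*
$$\sum_i\|p_i\|_\infty\le e^k,\qquad\Big\|T\phi(Y)-\sum_ip_i(Y)\Big\|_2\le e^{-K}.$$

*Proof.* **Step 1: Reading off classes of states.** Group the states into connected components under closeness. Choose a representative in each, and let $a^*$ denote the representative of $a$. The triangle inequality for $(\sum_jH)^{1/2}$ gives $\sum_jH(\mu_{j,a},\mu_{j,a^*})\le q^2$.

For a value $y$ of entry $j$, let $c_j(y)=b^*$, where $b$ maximizes $\mu_{j,b}(y)$. States in different components are far, so $\mu_{j,a}(c_j\ne a^*)\le q/n$.

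Put
$$\tau=\delta/4,\qquad\kappa_j=q/n+46\tau^{-2}\sum_aH(\mu_{j,a},\mu_{j,a^*}),\qquad\kappa=\sum_j\kappa_j\le L^{O(1)}.$$
Fix $j$ and $a$, and abbreviate $\mu=\mu_{j,a}$ and $\nu=\mu_{j,a^*}$. Let $C=\{y:|\mu(y)-\nu(y)|\le\tau\nu(y)\}$. Outside $C$ we have $\mu+\nu\le18\tau^{-2}(\sqrt\mu-\sqrt\nu)^2$, so
$$(\mu+\nu)(C^c)\le36\tau^{-2}H(\mu,\nu).$$
Let $\mu'_{j,a}$ be the restriction of $\mu$ to $C\cap\{c_j=a^*\}$. This discards mass at most $\kappa_j$.

Set $\eta=(\mu/\nu-1)1_C$, with $\eta=0$ where $\nu=0$. Then $\mu'_{j,a}\le(1+\eta)\nu$ and $|\eta|\le\tau$. Moreover, $\mathbb E_\nu\eta\le\nu(C^c)$ and $\mathbb E_\nu\eta^2\le10H(\mu,\nu)$. Splitting any function $g$ into its mean and its centered part gives
$$\begin{aligned}\int g^2\,d\mu'_{j,a}&\le\big(1+\mathbb E_\nu\eta+\tau^{-1}\mathbb E_\nu\eta^2\big)(\mathbb E_\nu g)^2+(1+2\tau)\operatorname{Var}_\nu g\\&\le(1+\kappa_j)\big[(\mathbb E_\nu g)^2+(1+\delta/2)\operatorname{Var}_\nu g\big].\end{aligned}\tag{4}$$

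In (3), expand each non-exceptional factor as $\mu'_{j,a}$ plus a remainder. Declare $j$ exceptional in the terms that use the remainder, and split all exceptional factors into point masses. We obtain
$$\operatorname{law}(Y)\le\sum_\theta w'_\theta\Pi'_\theta,\qquad\sum_\theta w'_\theta\lambda^{|D_\theta|}\le e^{4\lambda q^2+\lambda\kappa},\tag{5}$$
where $\Pi'_\theta$ has factors $\mu'_{j,a_j}$ off $D_\theta$ and point masses on $D_\theta$.

All $y$ in the support of $\Pi'_\theta$ have the same class sequence $c(y)=(c_j(y_j))_j$, which equals $a_j^*$ off $D_\theta$. Their set of change points
$$\Gamma(y)=\{j\ge2:c_j(y_j)\ne c_{j-1}(y_{j-1})\}$$
therefore has size at most $2|D_\theta|$.

**Step 2: One polynomial for each class sequence.** Let $F=T\phi$. For a class sequence $c$, let $p_c=\sum_{|S|\le d}F^S$, with components taken under $\bigotimes_j\mu_{j,c_j}$. We choose $d$ below.

Under any product measure, every $|\psi|\le1$ satisfies
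$$\sum_S(1-\delta)^{-|S|}\|(T\psi)^S\|_2^2\le1.\tag{6}$$
Indeed, a set of blanks contributes to the component $S$ only if it avoids $S$, which has probability $(1-\delta)^{|S|}$. Cauchy–Schwarz and orthogonality then give (6).

Fix $\theta$, its class sequence $c$, and its values on $D=D_\theta$. For $A\subseteq D$, apply $\prod_{j\in A}(1-\mathbb E_j)\prod_{j\in D\setminus A}\mathbb E_j$ to $F$. As a function of the remaining entries, the result is $2^{|A|}T\psi_A$ for some $|\psi_A|\le1$. Thus, on the support of $\Pi'_\theta$,
$$F-p_c=\sum_{A\subseteq D}2^{|A|}\sum_{S\subseteq D^c,\ |S|>d-|A|}(T\psi_A)^S.$$

Inequality (4) compares positive semidefinite quadratic forms, so it tensorizes to
$$\int g^2\,d\Pi'_\theta\le e^\kappa\sum_S(1+\delta/2)^{|S|}\|g^S\|_2^2$$
for functions $g$ of the entries outside $D$. By (6), the inner sum for $A$ has squared norm at most $e^\kappa(1-\delta/2)^{d-|A|}$ under $\Pi'_\theta$. Since $2(1-\delta/2)^{-1/2}\le3$ and $\sum_{A\subseteq D}3^{|A|}=4^{|D|}$, we get
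$$\int(F-p_c)^2\,d\Pi'_\theta\le e^{\kappa-\delta d/2}\,16^{|D|}.$$
By (5), some $d\le L^{O(1)}K$ gives $\|F(Y)-p_{c(Y)}(Y)\|_2\le e^{-K}/2$.

**Step 3: Selecting the polynomial.** For $A\subseteq\{2,\dots,N\}$, let $c^A(y)$ be the class sequence that agrees with $c(y)$ on $A\cup\{1\}$ and elsewhere repeats its previous value. Then $c^{\Gamma(y)}(y)=c(y)$. Define
$$p(y)=\sum_{|A|\le m}1[A\subseteq\Gamma(y)]\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,p_{c^{A'}(y)}(y).$$
By Möbius inversion, the same sum without the restriction $|A|\le m$ equals $p_{c(y)}(y)$. Every $p_c$ is bounded by $M=(2n+1)^d$. Hence, on the support of $\Pi'_\theta$,
$$(p(y)-p_{c(y)}(y))^2\le M^2\,9^{|\Gamma(y)|}\,1[|\Gamma(y)|>m]\le M^2\,2^{-m}\,324^{|D_\theta|}.$$
By (5), some $m\le L^{O(1)}K$ makes this second error at most $e^{-K}/2$ in norm.

Finally, expand $p$ into terms indexed by $(A,A',S)$. Each depends only on the entries in $\{1\}\cup A\cup(A-1)\cup S$, and their supremum norms sum to at most $(2n+1)^{m+d}$. ∎

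### 5.2 The Effect of Gaps

For an interval $I=(s,t]$, let $\rho(I)$ be the largest $r$ for which there are states $u_1,\dots,u_r$ and disjoint sets $S_1,\dots,S_r\subseteq[q]$ with
$$\Pr[Z_t\in S_a\mid Z_s=u_a]\ge11/12\quad\text{for all }a\in[r].$$
Here and below, conditioning on a state means running the source from that state. The number $\rho(I)\in[q]$ counts the messages that the hidden state can carry across $I$. Put
$$\beta=\frac1{3\lambda n},\qquad\ell=\big\lceil144q^2\ln(q4^q/\beta)\big\rceil\le L^{O(1)}.$$

**Lemma 8.** *Let $\rho((s,t])=r$, and let $s\le s_1<\dots<s_{N+1}=t$. Suppose each interval $(s_j,s_{j+1}]$ begins with a gap $(s_j,t_j]$ that is a concatenation of $\ell$ intervals with $\rho\le r$. Let $Y_j$ be the text of $(t_j,s_{j+1}]$. Then there are reference laws for which every run $(Y_{j_0},\dots,Y_{j_1})$ switches rarely, from any distribution of the state at time $s_{j_0}$.*

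*Proof.* **Step 1: Tracking the messages.** Take sets $S_a$ witnessing $\rho((s,t])=r$, and define
$$h_i^a(u)=\Pr[Z_t\in S_a\mid Z_i=u],\qquad M_i^a=\max_uh_i^a(u),\qquad S_i^a=\{u:h_i^a(u)>1/2\}.$$
Let $u_i^a$ attain the maximum. For each $i$, the sets $S_i^a$ are disjoint. Since $h_i^a(Z_i)$ is a martingale, $M_i^a$ is nondecreasing in $i$, and it lies in $[11/12,1]$. For $i\le i'$, Markov's inequality applied to $M_{i'}^a-h_{i'}^a(Z_{i'})$ gives
$$\Pr[Z_{i'}\notin S_{i'}^a\mid Z_i=u_i^a]\le3(M_{i'}^a-M_i^a).\tag{7}$$
Put $\gamma_j=\sum_a(M^a_{s_{j+1}}-M^a_{s_j})$, so that $\sum_j\gamma_j\le q/12$.

**Step 2: A gap has nearly rank $r$.** For a $q\times(r+1)$ matrix $\Psi$, let $V(\Psi)$ be the largest absolute determinant of $r+1$ of its rows, with repetitions allowed. We claim that the transition matrix $A$ of an interval with $\rho\le r$ satisfies
$$V(A\Psi)\le\Big(1-\frac1{144q^2}\Big)V(\Psi).\tag{8}$$

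Fix rows $u_0,\dots,u_r$, and draw $v_i\sim A(u_i,\cdot)$ independently. By multilinearity, the determinant of these rows of $A\Psi$ is the expected determinant of rows $v_0,\dots,v_r$ of $\Psi$. The latter determinant vanishes when two $v_i$ coincide.

Assign each state $v$ to an index $i$ maximizing $A(u_i,v)$. Since $\rho\le r$, some row puts mass above $1/12$ on states assigned to other rows. Thus two rows both put mass at least $1/(12q)$ on some state. A coincidence therefore has probability at least $1/(144q^2)$, which proves (8).

Now let $G$ be the transition matrix of gap $j$, and define
$$\nu_a^j=G(u^a_{s_j},\cdot),\qquad b(u)=\big(G(u,S^a_{t_j})\big)_{a\in[r]}.$$
Let $Q$ be the $r\times r$ matrix with rows $b(u^a_{s_j})$. By (7), each row of $Q-\mathrm{Id}$ has $\ell_1$ norm at most $\min(1/2,6\gamma_j)$. Hence $|\det Q|\ge2^{-r}$, and $\tilde\alpha(u)=b(u)Q^{-1}$ satisfies
$$\|\tilde\alpha(u)\|_1\le2,\qquad\|\tilde\alpha(u)-b(u)\|_1\le12\gamma_j.\tag{9}$$

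Fix a state $v$, and let the columns of $\Psi$ be the indicators of $S^1_{t_j},\dots,S^r_{t_j}$ and $\{v\}$. Hadamard's inequality gives $V(\Psi)\le2^q$. The Schur complement formula and $\ell$ applications of (8) give
$$\Big|G(u,v)-\sum_a\tilde\alpha_a(u)\nu_a^j(v)\Big|\le\frac{V(G\Psi)}{|\det Q|}\le\frac\beta q.$$
Let $\alpha_a^j$ be the positive part of $\tilde\alpha_a$. Add an index $0$, with $\alpha_0^j\equiv\beta$ and $\nu_0^j$ uniform. Then
$$G(u,v)\le\sum_{a=0}^r\alpha_a^j(u)\,\nu_a^j(v).\tag{10}$$

**Step 3: Summing over patterns.** Let $\mu_{j,a}$ be the law of $Y_j$ when $Z_{t_j}\sim\nu_a^j$. It suffices to consider a fixed initial state $u$.

Apply (10) at every gap of the run. This bounds the law of the run by a sum over index sequences $(a_j)\in\{0,\dots,r\}^{j_1-j_0+1}$. The term for $(a_j)$ is $\alpha^{j_0}_{a_{j_0}}(u)$ times a product measure with factors
$$y\mapsto\mathbb E\big[1[Y_j=y]\;\alpha^{j+1}_{a_{j+1}}(Z_{s_{j+1}})\ \big|\ Z_{t_j}\sim\nu^j_{a_j}\big],$$
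where the $\alpha$ is omitted for $j=j_1$. Call $j$ exceptional if $a_j=0$, or if $j<j_1$ and $a_{j+1}\ne a_j$. For $j<j_1$, (7) and (9) give the following bounds.

- If $a_j=a_{j+1}\ne0$, the factor is at most $(1+12\gamma_{j+1})\mu_{j,a_j}$.
- If $a_j$ and $a_{j+1}$ are distinct and nonzero, its mass is at most
$$\Pr\big[Z_{t_{j+1}}\notin S^{a_j}_{t_{j+1}}\mid Z_{s_j}=u^{a_j}_{s_j}\big]+12\gamma_{j+1}\le15(\gamma_j+\gamma_{j+1}).$$
- If $a_{j+1}=0$, its mass is $\beta$.
- If $a_j=0$, the masses for nonzero $a_{j+1}$ sum to at most $2$.

Normalizing the exceptional factors now gives patterns and weights as in (3). To bound $\sum w_\theta\lambda^{|D_\theta|}$, assign potential $3\lambda$ to the index $0$ and potential $1$ to the others. Multiply each mass by $\lambda$ if $j$ is exceptional, and by the potential of $a_{j+1}$. Then sum over $a_{j+1}$.

For $a_j=0$, the result is at most $\lambda(2+1/n)\le3\lambda$, the potential of $a_j$. For $a_j\neq0$, it is at most
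$$1+12\gamma_{j+1}+15\lambda q(\gamma_j+\gamma_{j+1})+\lambda/n.$$
The last factor contributes at most the potential of $a_{j_1}$. The initial coefficients, weighted by potential, sum to at most $3$. Summing from right to left therefore gives
$$\sum_\theta w_\theta\lambda^{|D_\theta|}\le3\exp\big(q+\tfrac52\lambda q^2+\lambda\big)\le e^{4\lambda q^2}.\qquad∎$$

### 5.3 Nested Masks

Let $\Pi_I$ be the law of the text of an interval $I$ when the state preceding $I$ is uniform. From any other initial distribution, the law of this text is at most $q\Pi_I$.

A **masking tree** has intervals as nodes. The children of a node partition it, and the leaves are single positions. A leaf outputs its token. An internal node outputs the list of its children's outputs, with some entries replaced by blanks. There are two kinds of internal node.

- A *plain* node has at most $L^{O(1)}$ children and blanks a fixed set of them.
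- A *noisy* node $I$ blanks each child independently with probability $\delta$. Under $\Pi_I$, its children's outputs must switch rarely with separated reference laws.

Different nodes use independent randomness. A position is *masked* if it or one of its ancestors is blanked. For a function $\phi$ of the root's output, let $W\phi(x)$ be the expectation of $\phi$ on the text $x$.

**Lemma 9.** *Consider a masking tree of height $h$ on $I$, and let $|\phi|\le1$ and $K\ge1$. Then $W\phi$ is within $e^{-K}$, in $L^2(\Pi_I)$, of a function of degree at most $L^{O(h^2)}K^h$.*

*Proof.* Let $d_h(K)$ be the largest degree needed for height at most $h$, so that $d_0(K)\le1$.

Average $\phi$ over the blanking at the root. Up to error $e^{-K-1}$, the result is a sum of functions $p_i$ of at most $k\le L^{O(1)}K$ children's outputs, with $\sum_i\|p_i\|_\infty\le e^k$. This is immediate at a plain node, and it is Lemma 7 at a noisy node. Let $g_i$ be the expectation of $p_i$ given the text. By Jensen's inequality, $\|W\phi-\sum_ig_i\|_2\le e^{-K-1}$.

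Fix $i$, and let $I_j$ range over the children on which $p_i$ depends. Work under the product measure $\bigotimes_j\Pi_{I_j}$. Let $Q_j$ be the orthogonal projection onto degree $d_{h-1}(K')$ in the text of $I_j$.

When the other texts are fixed, $g_i$ is the expectation of a function of child $j$'s output, and that function is bounded by $\|p_i\|_\infty$. By induction,
$$\Big\|g_i-\prod_jQ_j\,g_i\Big\|_2\le\sum_j\|(1-Q_j)g_i\|_2\le ke^{-K'}\|p_i\|_\infty.$$
Under $\Pi_I$, the joint law of these texts is at most $q^k$ times the product measure. Summed over $i$, the additional error is thus at most $q^{k/2}ke^{k-K'}$. This is at most $e^{-K-1}$ for $K'=K+1+k(2+\ln q)$.

We conclude that $d_h(K)\le L^CK\,d_{h-1}(L^CK)$ for an absolute constant $C$. Hence $d_h(K)\le L^{Ch(h+1)/2}K^h$. ∎

**Lemma 10.** *There is a random masking tree on $[n]$, of height $O(q^3)$, that masks each position with probability at most $2q^3\delta$.*

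*Proof.* We construct a tree for every interval $I$, by downward induction on $r=\rho(I)$. Each value of $r$ will add $O(q^2)$ to the height and at most $2q^2\delta$ to the masking probability. Plain nodes blank nothing unless stated otherwise.

**Step 1: Placing gaps.** Repeatedly cut from $I$ the shortest nonempty prefix with $\rho\le r$, and call these prefixes *pieces*. The remainder is empty or has $\rho>r$. The same holds for each piece without its last position. By induction, the remainder has a tree, and so does each piece, using one additional plain node. For $r=q$, the pieces are single positions and no induction is needed.

Group the pieces in runs of $\ell$, leaving fewer than $\ell$ at the end. Choose a uniform residue modulo $\lceil1/\delta\rceil$, and declare the full runs with that residue to be gaps. Each position lies in a gap with probability at most $\delta$.

A *unit* extends from the start of a gap to the start of the next gap, or to the end of $I$. Make each unit a plain node that blanks the pieces of its gap. Make the part of $I$ before the first gap another plain node. If there is no gap, this node is all of $I$, and we are done.

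Fix the trees chosen so far. The output of unit $j$ is the variable $Y_j$ of Lemma 8 passed through a channel. Thus, for every run $J$ of units, the units' outputs switch rarely under $\Pi_J$. Let $H_j(a,b)$ be the squared Hellinger distance between the reference laws of the output of unit $j$.

**Step 2: Separating the reference laws.** For a run $J$ of units, let
$$\mathcal F(J)=\Big\{\{a,b\}:\sum_{j\in J}H_j(a,b)\ge1\Big\}.$$
We build a tree for $J$ by induction on $|\mathcal F(J)|$. Each stage adds at most three levels, at most one of them noisy. There are at most $q^2$ stages, so each unit is masked with probability at most $q^2\delta\le1/2$.

Repeatedly cut from $J$ the shortest nonempty prefix $J'$ with $\mathcal F(J')=\mathcal F(J)$, and call these prefixes *segments*. The remainder is empty or has strictly smaller $\mathcal F$, and the same holds for each segment without its last unit. As before, we obtain trees for the segments and the remainder. When $\mathcal F(J)$ is empty, the segments are single units.

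Put $\ell'=\lceil3\ln n\rceil$. If there are fewer than $\ell'$ segments, make $J$ a plain node. Otherwise, form plain nodes from groups of between $\ell'$ and $2\ell'$ consecutive segments, attaching the remainder to the last group. Make $J$ a noisy node above the groups. The groups' outputs switch rarely, by the closure properties following (3), so it remains to check separation.

The output of a segment shows which units were masked and lists the outputs of the others. The same is true of a group. In either case, the reference laws for $a$ and $b$ satisfy
$$1-H=\mathbb E\prod_{j\text{ not masked}}\big(1-H_j(a,b)\big).$$
If $\{a,b\}\notin\mathcal F(J)$, the groups' distances sum to at most $\sum_{j\in J}H_j(a,b)<1$, so the pair is close.

If $\{a,b\}\in\mathcal F(J)$, the sum of $H_j(a,b)$ over any segment is at least $1$. Let $\xi\in[0,1]$ be the fraction of this sum that is not masked, so that $\mathbb E\xi\ge1/2$. By convexity, the segment has
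$$1-H\le\mathbb Ee^{-\xi}\le\tfrac12(1+e^{-1})<0.7.$$
The quantity $1-H$ is multiplicative over independent parts. Every group therefore has $1-H\le0.7^{\ell'}\le1/n$, and the pair is far.

Finally, join the tree for all units to the initial part of $I$ by a plain node. ∎

*Proof of Proposition 4.* Take $\delta=\sigma/(2q^3)$, and let $R$ be the set masked by the random tree of Lemma 10. For each fixed tree, the root's output determines $R$ and $x_{-R}$, and hence $\phi_R(x)$. Apply Lemma 9 with $K=1+\ln(q/\varepsilon)$, and use $\Pi\le q\Pi_{[n]}$. Averaging the resulting approximations over the tree increases neither the degree bound nor the error bound. ∎

## 6 Lower Bounds for Tree Sources

A **tree source** generates labels from the root of a fixed binary tree downwards. At each node, the pair of children's labels is drawn from a law that depends on the node and its label. The text is the sequence of leaf labels.

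**Proposition 11.** *The following hold for infinitely many $n$.*

1. *For each $\gamma>0$, a tree source with $O_\gamma(1)$ labels admits a task with $\widehat{bs}(f)\le1$ and $\deg_{1/2}(f)\ge n^{1-\gamma}$.*
2. *A tree source with five labels admits a task with $\widehat{fs}(f)\le2$ and $\deg_{1/2}(f)\ge n^{1/(3\log_2\log_2n)}$.*

*Proof.* We describe complete $k$-ary trees of height $h$, so that $n=k^h$. In both examples the root label is uniform on $\{0,1\}$.

Suppose the joint law of any $t-1$ children's labels does not depend on their parent's label. Then the law of any set of fewer than $t^h$ leaves does not depend on the root label. Indeed, at most $t-1$ subtrees of the root contain $t^{h-1}$ or more of these leaves. By induction, the chosen leaves in each other subtree have a law that does not depend on that subtree's label.

(1) Take $k=2t-1$ and a field with more than $k$ elements. A node labeled $z$ draws a uniform polynomial of degree less than $t$ with constant term $z$. Its children receive the values at $k$ fixed distinct nonzero points. Any $t-1$ children are uniform, and any $t$ determine $z$. Let $f$ be the root label, written as $\pm1$. Its approximate degree is at least $t^h$, which is at least $n^{1-\gamma}$ for large $t$.

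Say that $P$ *hides* a node if the node is a leaf in $P$ or has at least $t$ hidden children. The label of a node that is not hidden is determined by $X_{-P}$. By induction, two disjoint sets cannot hide the same node. Hence $bs(f,x)\le1$. Using tuples of field elements as auxiliary labels makes the tree binary.

(2) Take $k=h^3$. A node labeled $0$ gives its children independent uniform bits. A node labeled $1$ gives all its children the same uniform bit. The auxiliary labels "independent", "all 0", and "all 1" make the tree binary. Each single child is uniform, so fewer than $2^h$ leaves are independent of the root.

Put $m=\lceil2\log_2n\rceil+4$. Given $P$, call a node *visible* if it is a leaf outside $P$ or has at least $m$ visible children. Decode the visible nodes upwards, guessing $1$ exactly when the guesses for all visible children agree. An error requires a visible node labeled $0$ whose visible children all have the same label. This has probability at most $n2^{1-m}\le1/(8n)$.

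Let $f$ be the decoded root for $P=\emptyset$, written as $\pm1$. If the root is visible for a set $P$, then $\bar s(f,P)\le1/n$. Otherwise, $|P|\ge(k-m)^h\ge n/2$ for large $h$. Thus $\bar s(f,P)\le2|P|/n$ for all $P$, and $\widehat{fs}(f)\le2$.

The task $f$ is within $1/\sqrt{2n}$ in $L^2$ of the root's sign, which is orthogonal to all functions of degree below $2^h$. Hence $\deg_{1/2}(f)\ge2^h=n^{1/(3\log_2h)}$, and $h\le\log_2n$ gives the claim. ∎

## 7 Discussion

**Implications for Learning.** Suppose every classifier in a class has $\deg_{\varepsilon^2}\le d$. Then $L_1$ polynomial regression on one-hot encoded tokens achieves expected classification error within $\varepsilon$ of the best classifier in the class, for arbitrary labels, in time $\operatorname{poly}((n|\Sigma|)^d/\varepsilon)$ (Kalai et al., 2008). For fixed $q$ and $\varepsilon$, Theorem 5 therefore gives a quasi-polynomial learner for classifiers of polylogarithmic fractional sensitivity.

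The mask appears only in the analysis, so the learner never needs to estimate the source. This matters because learning hidden Markov models without further assumptions is at least as hard as learning parity with noise (Mossel and Roch, 2006).

As an example, let $f=1$ when at least one of a list of rules fires and $f=-1$ otherwise, where each rule inspects at most $w$ positions. Resampling $P$ can change the label from $1$ to $-1$ only if $P$ meets the first rule that fired. Since $\bar s(f,P)$ is four times the probability of this change, $\widehat{fs}(f)\le4w$ under every source. The learning guarantee thus covers all DNF formulas of polylogarithmic width.

**Role of Tokenization.** Hahn et al. (2021) observe that refining the tokenization cannot lower block sensitivity. Proposition 3 shows that it can raise it drastically. Splitting each token into its two bits takes $bs$ from $1$ to at least $\sqrt n$, with block $i$ consisting of the $a$-bits of row $i$ and the $b$-bits of column $i$. In contrast, splitting each token into $k$ parts changes $\widehat{fs}$ by a factor of at most $k$. To see this, enlarge every block to whole tokens and divide its weight by $k$.

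**Sensitivity under Dependent Inputs.** The closest positive results are those of Chandrasekaran et al. (2026). They derive low-degree approximations from stability under independent masking, assuming a Poincaré inequality under all pinnings. Feng et al. (2026) obtain approximations for constant-depth circuits under locally sampleable models, and Koehler et al. (2024) prove influence inequalities under correlation decay. Our sources may have deterministic constraints and correlations across the whole text, and we use their sequential structure in place of these assumptions.

The proof of Proposition 1 follows the strategy of sampling from independent seeds and inverting the sampler (Furst et al., 1991; Chandrasekaran et al., 2026), combined with Lévy's midpoint construction. Noise has also been used to control the high-degree part of branching programs on nearly uniform inputs (Forbes and Kelley, 2018). In Proposition 4, the automaton generates the input and the function is arbitrary. Bogdanov et al. (2022) study the related question of which tests can distinguish simple sources with identical low-order marginals, for sources sampled by low-degree or local maps.

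**Origins of the Techniques.** Fractional relaxations of block sensitivity are standard for Boolean functions (Aaronson, 2008; Tal, 2013), and $\widehat{fs}$ is a distributional analogue. The intersection property in Proposition 3 is that of grid quorum systems (Cheung et al., 1992). Proposition 11 builds on secret sharing (Shamir, 1979) and on the low-degree lower bounds of Koehler and Mossel (2022) for broadcasting on trees. Their examples tolerate random noise, whereas bounding our measures requires control of every choice of blocks.

Lemma 8 is a quantitative relative of the decomposition theorems for inhomogeneous chains (Blackwell, 1945; Sonin, 2008). Its use of determinants and coinciding paths goes back to Karlin and McGregor (1959). The bounded-depth recursion in Lemma 10 is modeled on factorization forests (Simon, 1990).

**Limitations.** The exponent $O(q^6)$ is not optimized, and the bound is not useful at the length of a sentence. We do not know whether the exponent must grow with $q$. We also leave open whether $\sqrt n$ is the true worst case for the original measure under finite-state sources. Our counterexamples are artificial and do not contradict the correlations that Hahn et al. (2021) measured on natural text.

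## 8 Conclusion

We asked when low sensitivity guarantees that a task is close to a sum of features that read few tokens. For Markov text it does, with an optimal logarithmic overhead. For finite-state text, disjoint blocks can miss interactions among $\sqrt n$ tokens, while fractionally overlapping blocks give a polylogarithmic guarantee. For text with latent tree structure, neither measure gives such a guarantee.
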